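\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ch}[1]{\chi^2(#1,\mathcal{N})}
\DeclareMathOperator{\erf}{erf}

\title{Normal Approximation in \(\chi^2\) Distance with Freely Chosen Coefficients: a Dichotomy and Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let \(X\) have zero mean, unit variance and finite \(\chi^2\) distance to the normal law. We prove a dichotomy for the sums \(\sum_{j\leqslant n}\sigma_jX_j\) of its independent copies, where \(\sum\sigma_j^2=1\). Either some periodic pattern of coefficients gives \(\chi^2\) distance \(O(1/n^2)\), or there is \(\delta>0\) such that all real coefficients give distance at least \(\exp(\delta/\sum\sigma_j^4)-1\). The sign of a Mellin transform decides between the two cases. The smallest distance of \(X\) from the normal law at which the second case occurs lies between \(13\) and \(53\). For independent summands with zero mean, unit variance and possibly different laws, each within distance \(c\) of the normal law, some coefficients give uniform convergence if and only if \(c<1\), or \(c<2\) for symmetric summands.
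\end{abstract}

\section{Introduction}
Let \(X_1,X_2,\ldots\) be independent random variables that are \emph{standardized}, meaning that \(\E X_j=0\) and \(\E X_j^2=1\). Given non-zero real numbers \(a_1,a_2,\ldots\), put
\[
S_n=\sigma_1X_1+\cdots+\sigma_nX_n,\qquad \sigma_j=\frac{a_j}{\sqrt{a_1^2+\cdots+a_n^2}}.
\]
Let \(\gamma\) be the standard normal law. If \(Y\) has density \(f\) with respect to \(\gamma\), we write
\[
\ch{Y}=\int_{-\infty}^{+\infty}(f-1)^2\,d\gamma .
\]
We ask when the coefficients can be chosen so that \(\ch{S_n}\to0\).

Much is known for equal coefficients. Sufficient conditions were given by \cite{fomin} and \cite{dm}, and for identically distributed summands there is a complete answer.

\begin{thm}[\citealp*{bcg}]
Let \(a_j=1\) for all \(j\), and let the \(X_j\) be copies of \(X\). Then \(\ch{S_n}\to0\) exactly when this distance is finite for some \(n\) and
\begin{equation}\label{subg}
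\E e^{tX}<e^{t^2}\quad\text{for every real }t\neq0 .
\end{equation}
\end{thm}

For summands with different laws, \cite{z} obtained the rate \(O(1/n)\) when the average of the \(\ch{X_j}\) is at most \(0.82\), and the rate \(O(1/n^2)\) for symmetric summands when it is at most \(1.69\). \cite{lll} showed that any constants below \(15/16\) and \(16/9\) will do, even as bounds on the squared average of the \(\sqrt{\ch{X_j}}\). All these theorems concern equal coefficients. The recursive inequality of \cite{z} holds for arbitrary \(\sigma_j\), but its consequences are worked out there only in the equal case. This raises the question of how far the smallness assumption can be relaxed by a good choice of the \(\sigma_j\), and whether it can be removed.

For a standardized \(X\) with \(\ch{X}<\infty\) define
\[
v_X(t)=2t^2-\log\E e^{tX}-\log\E e^{-tX},\qquad
M_X(p)=\int_0^\infty\frac{v_X(t)}{t^{1+p}}\,dt .
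\]
The function \(v_X\) is positive for small and for large \(t>0\), so \(M_X(p)\) is well defined in \((-\infty,+\infty]\). Our main result says that, once the coefficients are free, the role of \eqref{subg} passes to the condition
\begin{equation}\label{M}
M_X(p)>0\quad\text{for every }0<p<2 .
\end{equation}

\begin{thm}\label{main}
Let the \(X_j\) be independent copies of a standardized \(X\) with \(\ch{X}<\infty\).
\begin{enumerate}
\item If \eqref{M} fails, there is \(\delta>0\), depending only on the law of \(X\), such that for all \(n\) and all coefficients
\begin{equation}\label{lower}
\ch{S_n}\geqslant\exp\left(\frac{\delta}{\sigma_1^4+\cdots+\sigma_n^4}\right)-1 .
\end{equation}
\item If \eqref{M} holds, there is a periodic sequence \((a_j)\) for which \(\ch{S_n}=O(1/n^2)\).
\end{enumerate}
\end{thm}

In the first case the distance is bounded away from zero, and it tends to infinity whenever \(\max_j|\sigma_j|\to0\). In the second case the rate is optimal if \(\E X^4\neq3\), by \eqref{fourth} below. No interval of values of \(p\) can be omitted from \eqref{M} (Proposition \ref{allp}).

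Condition \eqref{M} is much weaker than \eqref{subg}. If \(\E e^{\lambda X^2}<\infty\) for some \(\lambda>1/4\), then \(v_X\) grows quadratically and \(M_X\equiv+\infty\). So every bounded \(X\) with a bounded density falls under the second case, although with equal coefficients its sums may diverge exponentially (Theorem \ref{universal}). Still, the first case does occur, and the next theorem locates it.

\begin{thm}\label{threshold}
Let \(c_*\) be the infimum of \(\ch{X}\) over the standardized \(X\) for which \eqref{M} fails. Then \(13<c_*<53\), and the following holds for sums of independent copies of \(X\).
\begin{enumerate}
\item For each \(c<c_*\) there are a periodic sequence \((a_j)\) and a constant \(C\), both depending only on \(c\), such that
\[
\ch{S_n}\leqslant\frac{C}{n^2}\,\ch{X}
\]
for all \(n\) and all standardized \(X\) with \(\ch{X}\leqslant c\).
\item There is a symmetric standardized \(X\) with \(\ch{X}=c_*\) that satisfies \eqref{lower} for all coefficients.
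\end{enumerate}
\end{thm}

Thus for identically distributed summands a choice of coefficients raises the constant \(0.82\) to any number below \(c_*\), and no further. We have not determined \(c_*\) beyond the stated bounds. When the laws of the summands may differ, the thresholds are explicit.

\begin{thm}\label{different}
Let \(c>0\), and let the \(X_j\) be independent and standardized.
\begin{enumerate}
\item If \(c<1\), there are a positive periodic sequence \((a_j)\) and a constant \(C\), both depending only on \(c\), such that \(\max_j\ch{X_j}\leqslant c\) implies
\[
\ch{S_n}\leqslant\frac Cn\left(\frac1n\sum_{j=1}^n\ch{X_j}\right).
\]
For symmetric summands with \(\max_j\ch{X_j}\leqslant2c\), this holds with \(C/n^2\) in place of \(C/n\).
\item For all \(n\) and all coefficients, the supremum of \(\ch{S_n}\) over summands with \(\max_j\ch{X_j}\leqslant c\) is at least \(c^n\). So is the supremum over symmetric summands with \(\max_j\ch{X_j}\leqslant2c\).
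\end{enumerate}
\end{thm}

The hypothesis here bounds the maximum of the distances, not their average as in \cite{z}. The periods and the constants \(C\) in our theorems are not explicit. A version of Theorem \ref{main} for R\'enyi divergences of finite order greater than one is given in Section \ref{renyi}.

The lower bound rests on the identity \(M_{S_n}(p)=M_X(p)\sum_j|\sigma_j|^p\), which shows that no coefficients can change the sign of \(M_X(p)\). Transforms of this kind go back to Linnik's work on identically distributed linear forms; see \cite{klr}. To show that there is no other obstruction we use P\'olya's theorem on positive polynomials. Continuous analogues of that theorem are known \citep{de,kv}, and similar criteria appear in catalytic majorization \citep{an}. We need finitely many dilations that serve a whole family of functions, and we prove this variant directly. The rate is then obtained from the integral formula of \cite{bargmann}, which \cite{lll} have already applied to the \(\chi^2\) distance. The idea of improving normal approximation by periodic coefficients of both signs is due to \cite{ks}, who studied the Kolmogorov distance. There the coefficients affect the rate, whereas here they also decide whether there is convergence at all.

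\section{Proofs}
\subsection{\(\chi^2\) distance and the Laplace transform}
The facts in this subsection are standard; see \cite{bcg}, \cite{z} and \cite{lll}. The functions \(e_t(x)=e^{tx-t^2}\) are unit vectors of \(L^2(\gamma)\), with \(\langle e_s,e_t\rangle=e^{-(s-t)^2/2}\). Let \(Y\) be standardized, with density \(f\in L^2(\gamma)\), and put
\[
\psi_Y(t)=e^{-t^2}\E e^{tY}=\langle f,e_t\rangle .
\]
Then \(v_Y(t)=-\log\psi_Y(t)-\log\psi_Y(-t)\). The Jensen and Cauchy inequalities give
\begin{equation}\label{psi}
e^{-t^2}\leqslant\psi_Y(t)\leqslant\sqrt{1+\ch{Y}} .
\end{equation}
As \(|t|\to\infty\), each Hermite coefficient of \(e_t\) tends to zero. Hence \(e_t\to0\) weakly, \(\psi_Y(t)\to0\) and \(v_Y(t)\to+\infty\). Near the origin \(v_Y(t)=t^2+O(t^4)\).

Let \(H_m\) be the monic Hermite polynomials and \(b_m=\E H_m(Y)/\sqrt{m!}\). For complex \(z\),
\[
F_Y(z):=e^{-z^2/2}\E e^{zY}=1+\sum_{m\geqslant3}b_m\frac{z^m}{\sqrt{m!}} .
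\]
Parseval's identity and integration in polar coordinates yield
\begin{equation}\label{fock}
\ch{Y}=\sum_{m\geqslant3}b_m^2=\frac1\pi\int_{\mathbb C}|F_Y(z)-1|^2e^{-|z|^2}\,dA(z),
\end{equation}
where \(dA\) is the area element. Put \(k(Y)=4\) if \(\E Y^3=0\), and \(k(Y)=3\) otherwise. With \(k=k(Y)\), the Cauchy inequality gives
\begin{equation}\label{point}
|F_Y(z)-1|^2\leqslant\ch{Y}\sum_{m\geqslant k}\frac{|z|^{2m}}{m!}\leqslant\ch{Y}\frac{|z|^{2k}}{k!}e^{|z|^2}.
\end{equation}

For sums we have \(\psi_{S_n}(t)=\prod_j\psi_{X_j}(\sigma_jt)\) and \(F_{S_n}(z)=\prod_jF_{X_j}(\sigma_jz)\). Let \(f_j\) be the density of \(X_j\) with respect to \(\gamma\), and let the \(Z_j\) be independent with law \(\gamma\). The density of \(S_n\) is the conditional expectation of \(\prod_jf_j(Z_j)\) given \(\sum_j\sigma_jZ_j\), so
\begin{equation}\label{product}
1+\ch{S_n}\leqslant\prod_{j=1}^n\bigl(1+\ch{X_j}\bigr).
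\end{equation}
Finally, for copies of \(X\) the term \(m=4\) in \eqref{fock} gives
\begin{equation}\label{fourth}
\ch{S_n}\geqslant\frac{(\E X^4-3)^2}{24}\Bigl(\sum_{j=1}^n\sigma_j^4\Bigr)^2\geqslant\frac{(\E X^4-3)^2}{24n^2}.
\end{equation}

\subsection{A lower bound valid for all coefficients}
\begin{proof}[Proof of part 1 of Theorem \ref{main}]
Let \(M_X(p)\leqslant0\) with \(0<p<2\). The function \(v_X\) is even, is bounded below, and equals \(t^2+O(t^4)\) near zero. So there is \(A>0\) with \(v_X(t)\geqslant t^2-At^4\) for all real \(t\). Put
\[
\lambda=\sum_j\sigma_j^4,\qquad T=(2A\lambda)^{-1/2},\qquad D=\log\bigl(1+\ch{S_n}\bigr).
\]
Since \(v_{S_n}(t)=\sum_jv_X(\sigma_jt)\), we have \(v_{S_n}(t)\geqslant t^2-A\lambda t^4\geqslant t^2/2\) on \([0,T]\). By \eqref{psi}, \(v_{S_n}\geqslant-D\) everywhere. Therefore
\[
0\geqslant M_X(p)\sum_j|\sigma_j|^p=\int_0^\infty\frac{v_{S_n}(t)}{t^{1+p}}\,dt\geqslant\frac{T^{2-p}}{2(2-p)}-\frac{D}{pT^p}.
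\]
This is \eqref{lower} with \(\delta=p/(4A(2-p))\).
\end{proof}

\subsection{Positive sums of dilations}
We use the following form of P\'olya's theorem \citep[Section 2.24]{hlp}.

\begin{thm}[P\'olya]
If a real polynomial \(P\) is positive on \((0,\infty)\), then \((1+z)^NP(z)\) has non-negative coefficients for all sufficiently large \(N\).
\end{thm}

\begin{lem}\label{dilations}
Let \(\mathcal V\) be a set of continuous functions on \((0,\infty)\), compact in the topology of locally uniform convergence. Assume that for some \(L,\eta_0>0\) and all \(v\in\mathcal V\),
\begin{equation}\label{ends}
v(t)\geqslant\eta_0\min(t^2,1)\quad\text{whenever }|\log t|\geqslant L .
\end{equation}
Assume also that \(\int_0^\infty v(t)t^{-1-p}\,dt>0\) for all \(v\in\mathcal V\) and \(0<p<2\). Then for every sufficiently small \(h>0\) there are \(N\) and \(\eta>0\) such that
\begin{equation}\label{binomial}
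\sum_{i=0}^N\binom Ni v(e^{ih}t)\geqslant\eta\min(t^2,1)\quad\text{for all }t>0,\ v\in\mathcal V .
\end{equation}
\end{lem}

\begin{proof}
Fix \(v\in\mathcal V\) and put \(g(x)=v(e^x)\). The integral \(\int_{\mathbb R}g(x)e^{-px}\,dx\) is positive for every real \(p\), because for \(p\notin(0,2)\) it equals \(+\infty\) by \eqref{ends}. Take parameters
\[
K\geqslant L+3,\qquad0<h\leqslant1,\qquad0<\varepsilon\leqslant\min\Bigl\{1,\tfrac12\min_{L\leqslant|x|\leqslant K}g(x)\Bigr\}.
\]
For integer \(k\) let \(w_k=g(kh)-\varepsilon\) if \(|kh|\leqslant K\), and \(w_k=0\) otherwise. We first choose the parameters so that
\[
P(p)=h\sum_kw_ke^{-pkh}>0\quad\text{for all real }p .
\]

Let \(B=\max_{|x|\leqslant L}|g(x)|\), and let \(d>0\) be the minimum of \(g\) on \(L\leqslant|x|\leqslant L+3\). The terms with \(|kh|\geqslant L\) are non-negative, and each of the intervals \(\pm[L+1,L+3]\) contains at least \(1/h\) points \(kh\). Hence
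\[
P(p)\geqslant\frac d2e^{|p|(L+1)}-(B+1)(2L+1)e^{|p|L}.
\]
So \(P(p)>0\) for \(|p|\geqslant p_0\), where \(p_0\) does not depend on \(K,h,\varepsilon\). The integrals \(\int_{-K}^Kg(x)e^{-px}\,dx\) are continuous in \(p\) and increase with \(K\) to a positive limit. By compactness we may fix \(K\) so that they are positive on \([-p_0,p_0]\). Next fix \(\varepsilon\) so small that this remains true with \(g-\varepsilon\) in place of \(g\). The Riemann sums converge uniformly for \(|p|\leqslant p_0\), so there is \(h_v>0\) such that \(P>0\) on \(\mathbb R\) for all \(h\leqslant h_v\).

Apply P\'olya's theorem to \(\sum_kw_kz^k\) multiplied by a suitable power of \(z\). For \(h\leqslant h_v\) and all \(N\) large enough in terms of \(v\) and \(h\), we obtain
\begin{equation}\label{discrete}
\sum_{i=0}^N\binom Niw_{k+i}\geqslant0\quad\text{for every integer }k .
\end{equation}
Decrease \(h_v\) so that \(g\) varies by less than \(\varepsilon/2\) on subintervals of \([-K,K+1]\) of length \(h_v\). Let \(U_v\) be the set of \(\tilde v\in\mathcal V\) with \(|\tilde v(e^x)-g(x)|<\varepsilon/2\) on \([-K,K+1]\). For \(\tilde v\in U_v\) and every integer \(k\),
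\[
\tilde v(e^x)>w_k\quad\text{for }kh\leqslant x<(k+1)h ;
\]
when \(|kh|>K\) this follows from \eqref{ends}. Together with \eqref{discrete}, this shows that the left side of \eqref{binomial} is positive for all \(t>0\) and all functions in \(U_v\).

The open sets \(U_v\) do not depend on \(h\), and finitely many of them cover \(\mathcal V\). Thus for every small \(h\) a single \(N\) gives positivity on all of \(\mathcal V\). Now \eqref{binomial} follows by compactness for \(e^{-L-Nh}\leqslant t\leqslant e^L\), and from \eqref{ends} for the other \(t\).
\end{proof}

\subsection{Upper bounds for sums of blocks}
\begin{lem}\label{plane}
For all \(B,\eta>0\) there is \(\theta\in(0,1/2]\) with the following property. If \(Y\) is standardized and
\begin{equation}\label{good}
\ch{Y}\leqslant B,\qquad\psi_Y(t)\leqslant e^{-\eta\min(t^2,1)}\quad(t\in\mathbb R),
\end{equation}
then \(|F_Y(z)|e^{-|z|^2/2}\leqslant e^{-\theta\min(|z|^2,1)}\) for all \(z\in\mathbb C\).
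\end{lem}

\begin{proof}
For \(z=x+iy\) the quantity to be estimated is \(Q(z)=e^{-x^2}|\E e^{zY}|\). By \eqref{point} there is \(\rho=\rho(B)\in(0,1)\) such that \(|F_Y(z)-1|\leqslant|z|^2/4\) for \(|z|\leqslant\rho\). Hence \(Q(z)\leqslant e^{-|z|^2/4}\) in this disc. It remains to bound \(Q\) away from \(1\) outside it.

Let \(|y|\geqslant\rho/2\) and \(s\in\mathbb R\). The set \(E=\{\xi:1-\cos(y\xi+s)<\varepsilon\}\) has period at most \(4\pi/\rho\) and fills a fraction \(O(\sqrt\varepsilon)\) of each period. So for some \(\varepsilon=\varepsilon(B)>0\),
\[
\mathbb P(Y\in E)\leqslant\sqrt{(1+B)\gamma(E)}\leqslant\tfrac12 .
\]
Since \(s\) is arbitrary, \(|\E e^{iyY}|\leqslant1-\varepsilon/2\). Moreover, there is \(x_0=x_0(B)\in(0,\rho/2]\) such that for \(|x|\leqslant x_0\)
\[
|\E e^{zY}-\E e^{iyY}|\leqslant\E|e^{xY}-1|\leqslant\sqrt{(1+B)(e^{2x^2}-2e^{x^2/2}+1)}\leqslant\varepsilon/4 .
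\]
Thus \(Q(z)\leqslant1-\varepsilon/4\) if \(|z|\geqslant\rho\) and \(|x|\leqslant x_0\). If \(|x|>x_0\), then \(Q(z)\leqslant\psi_Y(x)\leqslant e^{-\eta x_0^2}\).
\end{proof}

\begin{prop}\label{telescoping}
Let \(Y_1,\ldots,Y_r\) be independent and standardized. Assume that \(Y_1,\ldots,Y_{r-1}\) satisfy \eqref{good} and that \(\ch{Y_r}<\infty\). Let \(S=\sum_i\tau_iY_i\), where \(\tau_i>0\), \(\sum_i\tau_i^2=1\) and \(\max_i\tau_i\leqslant R\min_i\tau_i\). Then
\[
\sqrt{\ch{S}}\leqslant C(B,\eta)\,R^6\sum_{i=1}^rr^{-k(Y_i)/2}\sqrt{\ch{Y_i}} .
\]
\end{prop}

\begin{proof}
We may assume \(r\geqslant2\). Write \(F_S-1=\sum_iG_i\), where
\[
G_i(z)=\bigl(F_{Y_i}(\tau_iz)-1\bigr)\prod_{l<i}F_{Y_l}(\tau_lz).
\]
Fix \(i\), and put \(w=\tau_iz\) and \(k=k(Y_i)\). Factor \(e^{-|z|^2/2}=\prod_le^{-|\tau_lz|^2/2}\). In \(|G_i(z)|e^{-|z|^2/2}\), every index \(l\neq i\) contributes at most
\[
e^{-\theta\min(|\tau_lz|^2,1)}\leqslant e^{-\theta R^{-2}\min(|w|^2,1)} .
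\]
For \(l<i\) this is Lemma \ref{plane}, and for \(l>i\) it holds because \(\theta\leqslant1/2\). Put \(\kappa=\theta r/R^2\). Since \(2(r-1)\geqslant r\) and \(\tau_i^{-2}\leqslant R^2r\), we get from \eqref{point} and \eqref{fock}
\[
\begin{split}
\frac1\pi\int_{\mathbb C}|G_i|^2e^{-|z|^2}\,dA
&\leqslant\frac{R^2r}{\pi}\int_{\mathbb C}|F_{Y_i}(w)-1|^2e^{-|w|^2}\bigl(e^{-\kappa|w|^2}+e^{-\kappa}\bigr)\,dA(w)\\
&\leqslant R^2r\,\ch{Y_i}\bigl(\kappa^{-k-1}+e^{-\kappa}\bigr).
\end{split}
\]
As \(e^{-\kappa}\leqslant120\kappa^{-k-1}\), this is at most \(121\,\theta^{-5}R^{12}r^{-k}\ch{Y_i}\). The triangle inequality in \eqref{fock} finishes the proof.
\end{proof}

\begin{cor}\label{blocks}
Let \(a_{lm+j}=d_la_j\) for \(l\geqslant0\) and \(1\leqslant j\leqslant m\), where \(d_l\geqslant1\). Put \(R_n=\max\{d_l:lm<n\}\). Let the \(X_j\) be independent and standardized, with \(\ch{X_j}\leqslant c\) and
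\begin{equation}\label{blockcond}
\prod_{j=1}^m\psi_{X_{lm+j}}(a_jt)\leqslant e^{-\eta\min(t^2,1)}\quad(t\in\mathbb R,\ l\geqslant0).
\end{equation}
Then, with \(C\) depending only on \(c,\eta,a_1,\ldots,a_m\),
\[
\ch{S_n}\leqslant\frac{CR_n^{12}}{n}\left(\frac1n\sum_{j=1}^n\ch{X_j}\right).
\]
The first factor improves to \(CR_n^{12}/n^2\) if all \(X_j\) are symmetric, or if they are identically distributed and \(a_1^3+\cdots+a_m^3=0\).
\end{cor}

\begin{proof}
Cut \(S_n\) into \(r=\lceil n/m\rceil\) consecutive blocks of length \(m\), the last one possibly shorter. Write them as \(\tau_iY_i\) with \(Y_i\) standardized. The ratios \(\tau_i/\tau_l\) are at most a constant times \(R_n\). By \eqref{product}, \(\ch{Y_i}\) is at most \((1+c)^m\) times the sum of the \(\ch{X_j}\) over the block. By \eqref{blockcond}, the complete blocks satisfy \eqref{good} with suitable constants.

Proposition \ref{telescoping} and the Cauchy inequality now give the general bound, and also the symmetric one, where every \(k(Y_i)\) equals \(4\). In the last case \(k(Y_i)=4\) for \(i<r\). The sum in the proposition is then at most a constant times \((r^{-1}+r^{-3/2})\sqrt{\ch{X_1}}\).
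\end{proof}

\begin{proof}[Proof of part 2 of Theorem \ref{main}]
Apply Lemma \ref{dilations} to \(\mathcal V=\{v_X\}\). Let the period \(a_1,\ldots,a_m\) contain each of the numbers \(e^{ih}\) and \(-e^{ih}\) exactly \(\binom Ni\) times, for \(i=0,\ldots,N\). Then \eqref{binomial} becomes \eqref{blockcond}, and the cubes of these numbers sum to zero. Corollary \ref{blocks} applies with \(d_l=1\).
\end{proof}

\subsection{The thresholds}
The next lemma is proved in Appendix \ref{app}.

\begin{lem}\label{numbers}
Every standardized \(X\) with \(\ch{X}\leqslant13.05\) satisfies \eqref{M}. There is a symmetric standardized \(X\) with \(\ch{X}<53\) and \(M_X(1)<0\).
\end{lem}

\begin{proof}[Proof of Theorem \ref{threshold}]
The bounds on \(c_*\) follow from Lemma \ref{numbers}. Let \(\mathcal P_c\subset L^2(\gamma)\) consist of the densities of standardized laws with \(\chi^2\) distance at most \(c\). We index \(\psi,v,M\) by the density. The set \(\mathcal P_c\) is bounded, closed and convex, so it is compact and metrizable in the weak topology. The set \(\{e_t:|t|\leqslant T\}\) is norm compact, and \(\psi_f(t)\geqslant e^{-t^2}\). Hence weak convergence in \(\mathcal P_c\) implies locally uniform convergence of the functions \(v_f\).

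These functions need not satisfy \eqref{ends} uniformly, so we first average them. Fix an integer \(J\geqslant2(1+c)\) and put
\[
\bar v_f(t)=\sum_{l=1}^Jv_f(lt),\qquad\text{so that}\qquad\int_0^\infty\frac{\bar v_f(t)}{t^{1+p}}\,dt=M_f(p)\sum_{l=1}^Jl^p .
\]
The Gram matrix of the \(2J\) vectors \(e_{lt}\), \(1\leqslant|l|\leqslant J\), tends to the identity as \(t\to\infty\). Once its norm is at most \(2\), every \(f\in\mathcal P_c\) satisfies
\[
\sum_{1\leqslant|l|\leqslant J}\psi_f(lt)^2\leqslant2(1+c)\leqslant J .
\]
The inequality of arithmetic and geometric means then gives \(\bar v_f(t)\geqslant J\log2\). For small \(t\), \eqref{point} gives \(\bar v_f(t)\geqslant t^2/2\) uniformly in \(f\). Thus \(\mathcal V=\{\bar v_f:f\in\mathcal P_c\}\) is compact and satisfies \eqref{ends}, for every \(c\).

If \(c<c_*\), Lemma \ref{dilations} applies to \(\mathcal V\). Form the period from \(\binom Ni\) copies of each of \(\pm le^{ih}\), for \(1\leqslant l\leqslant J\) and \(0\leqslant i\leqslant N\). Corollary \ref{blocks} gives part 1.

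For part 2 fix \(c>c_*\). Take \(f_n\in\mathcal P_c\) and \(p_n\in(0,2)\) with \(\|f_n-1\|^2\to c_*\) and \(M_{f_n}(p_n)\leqslant0\). Along a subsequence, \(f_n\to f\) weakly and \(p_n\to p\in[0,2]\). Uniform convergence for \(|\log t|\leqslant L\) and Fatou's lemma elsewhere give
\[
\int_0^\infty\bar v_f(t)t^{-1-p}\,dt\leqslant0 .
\]
By \eqref{ends} this excludes \(p=0\) and \(p=2\). Hence \(f\) violates \eqref{M}, and \(\|f-1\|^2\leqslant c_*\). Replacing \(f(x)\) by \((f(x)+f(-x))/2\) increases neither \(\|f-1\|\) nor \(v_f\). The resulting symmetric law violates \eqref{M}, so its distance is exactly \(c_*\). Theorem \ref{main} gives \eqref{lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{different}]
We start from the estimate used by \cite{z} to verify \eqref{subg}. If \(\ch{Y}\leqslant c\), then \eqref{point} gives
\[
\psi_Y(t)\leqslant\Psi_c(t^2),\qquad\Psi_c(x)=e^{-x/2}\left(1+\sqrt{c\,(e^x-1-x-x^2/2)}\right).
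\]
The same holds for symmetric \(Y\) with \(\ch{Y}\leqslant2c\). Indeed, only even \(m\) are then needed in \eqref{point}, and \(e^{-x}\leqslant1-x+x^2/2\) implies
\[
2(\cosh x-1-x^2/2)\leqslant e^x-1-x-x^2/2\qquad(x\geqslant0).
\]

Let \(c<1\). The function \(v(t)=-\log\Psi_c(t^2)\) satisfies \eqref{ends}, and \(v(t)\geqslant u(t^2)\) with \(u=-\log\Psi_1\). The inequality \(u(x)\geqslant0\) is equivalent to \(e^{x/2}\leqslant1+x/2+x^2/4\), which holds on \([0,3]\). For all \(x>0\) we also have
\[
u(x)\geqslant1-\Psi_1(x)\geqslant\max\left\{\frac x2-\frac{x^2}8-\frac{x^{3/2}}{\sqrt6},\ -e^{-x/2}\right\}.
\]
Therefore, for \(0<p<2\),
\[
2\int_0^\infty\frac{v(t)}{t^{1+p}}\,dt\geqslant\int_0^1\frac{u(x)}x\,dx-\int_3^\infty\frac{e^{-x/2}}x\,dx\geqslant\frac7{16}-\frac2{3\sqrt6}-\frac23e^{-3/2}>0 .
\]
Apply Lemma \ref{dilations} to \(\{v\}\) and form the period from \(\binom Ni\) copies of \(e^{ih}\), \(0\leqslant i\leqslant N\). Then \eqref{blockcond} holds, and Corollary \ref{blocks} proves part 1.

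For part 2 fix \(0<c'<c\). For large \(|y|\) put \(\varepsilon=\sqrt{c'}e^{-y^2/2}\), and consider the law
\[
\mu_y=\varepsilon N(y,1)+(1-\varepsilon)N(\alpha,\beta^2),
\]
with \(\alpha,\beta\) chosen to make it standardized. As \(|y|\to\infty\) we have \(\alpha\to0\) and \(\beta^2\to1\). The first component has density \(\sqrt{c'}e_y\) with respect to \(\gamma\), and the density of the second tends to \(1\) in \(L^2(\gamma)\). So the \(\chi^2\) distance of \(\mu_y\) tends to \(c'\), while \(\psi_{\mu_y}(y)\geqslant\sqrt{c'}\).

Give \(X_j\) the law \(\mu_{\sigma_jt}\), with \(t\) large. If \(f\) is the density of \(S_n\), then
\[
\sqrt{\ch{S_n}}\geqslant\langle f-1,e_t\rangle=\psi_{S_n}(t)-e^{-t^2/2}\geqslant(c')^{n/2}-e^{-t^2/2}.
\]
Let \(t\to\infty\) and then \(c'\to c\). In the symmetric case use \(\varepsilon N(y,1)+\varepsilon N(-y,1)+(1-2\varepsilon)N(0,\beta^2)\), whose distance tends to \(2c'\).
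\end{proof}

\subsection{Coefficients that do not depend on the law}
One sequence serves all laws satisfying \eqref{M}, at the cost of an arbitrarily small loss in the rate. Some loss is unavoidable.

\begin{thm}\label{universal}
Let the \(X_j\) be independent copies of a standardized \(X\).
\begin{enumerate}
\item For any \(\omega_n\to\infty\) there is a sequence \((a_j)\) such that \(\ch{S_n}=O(\omega_n/n^2)\) for every \(X\) that has \(\ch{X}<\infty\) and satisfies \eqref{M}. The implied constant depends on \(X\).
\item If a sequence \((a_j)\) gives \(\ch{S_n}=O(1/n^2)\) for uniformly distributed \(X\), then \(\sum_j\sigma_j^4=O(1/n)\). Whenever \(\sum_j\sigma_j^4=O(1/n)\), there is a bounded symmetric \(X\) with a bounded density such that \(\ch{S_n}\geqslant e^{4n}-1\) for all \(n\).
\end{enumerate}
\end{thm}

\begin{proof}
Put \(q_0=-1\). Let \(q_1,q_2,\ldots\) contain each of the numbers \(e,e^{1/2},e^{1/3},\ldots\) infinitely often, all other terms being \(1\). Place the terms different from \(1\) so sparsely that \(\prod_{1\leqslant i\leqslant\log_2n}q_i^{12}=O(\omega_n)\). If \(j-1=\sum_i\epsilon_i2^i\) in binary, define \(a_j=\prod_iq_i^{\epsilon_i}\). For every \(m=2^s\) with \(s\geqslant1\), this sequence has the form required in Corollary \ref{blocks}, with \(R_n^{12}=O(\omega_n)\) and \(a_1^3+\cdots+a_m^3=0\).

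Write \(T_qv(t)=v(t)+v(qt)\). Then
\[
-\sum_{j=1}^m\log\psi_X(a_jt)=T_{q_1}\cdots T_{q_{s-1}}v_X(|t|).
\]
By Lemma \ref{dilations}, \(T_q^Nv_X(t)\geqslant\eta\min(t^2,1)\) for some \(q=e^{1/k}\), \(N\) and \(\eta>0\). The operators \(T_{q_i}\) commute and preserve this bound. Hence \eqref{blockcond} holds for large \(s\), and part 1 follows.

The first claim of part 2 follows from \eqref{fourth}. Now let \(\sum_j\sigma_j^4\leqslant A/n\). The indices with \(\sigma_j^2<1/(4n)\) carry at most a quarter of the variance, and so do those with \(\sigma_j^2>4A/n\). For \(t=2\sqrt n\), the remaining indices satisfy \(1\leqslant|\sigma_j|t\leqslant4\sqrt A\).

Let \(X\) put mass \(1/(4y^2)\) uniformly on each of \(\pm[y,y+1]\), and the rest uniformly on the centered interval that makes its variance \(1\). If \(y\) is large, then
\[
\log\E e^{sX}\geqslant y|s|-\log(4y^2)\geqslant3s^2\quad\text{for }1\leqslant|s|\leqslant4\sqrt A .
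\]
Also \(\log\E e^{sX}\geqslant0\) for all \(s\). So \(\psi_{S_n}(t)\geqslant e^{t^2/2}=e^{2n}\), and \eqref{psi} completes the proof.
\end{proof}

\subsection{The whole range of exponents is needed}
\begin{prop}\label{allp}
For every non-empty open interval \(I\subset(0,2)\) there is a symmetric standardized \(X\) with \(\ch{X}<\infty\) such that \(M_X\) is positive on \((0,2)\setminus I\) and negative at some point of \(I\).
\end{prop}

\begin{proof}
Choose \(p_1<p_0<p_2\) in \(I\) and put
\[
u(s)=\varepsilon\Bigl(s\frac d{ds}-p_1\Bigr)\Bigl(s\frac d{ds}-p_2\Bigr)\log(1+s^2),
\]
with \(\varepsilon>0\) so small that \(|u''|\leqslant1/2\). This function is even, \(|u(s)|\leqslant s^2/4\), and \(u(s)=\varepsilon p_1p_2\log(1+s^2)+O(1)\). Integration by parts gives, for \(0<p<2\),
\[
\hat u(p):=\int_0^\infty\frac{u(s)}{s^{1+p}}\,ds=\frac{\varepsilon\pi(p-p_1)(p-p_2)}{p\sin(\pi p/2)} .
\]

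For large \(T\) let \(\Lambda(t)=t^2-T^2u(t/T)\), and let \(W\) be its Legendre transform. Then \(2/5\leqslant W''\leqslant2/3\). Expanding \(tx-W(x)\) about its maximum shows that \(e^{-\Lambda(t)}\int e^{tx-W(x)}\,dx\) lies between \(\sqrt{3\pi}\) and \(\sqrt{5\pi}\). So a variable \(U\) with Lebesgue density proportional to \(e^{-W}\) satisfies
\[
\tfrac12\leqslant e^{-\Lambda(t)}\E e^{tU}\leqslant2 .
\]
From \(1=\E\,UW'(U)\) we get \(\E U^2\leqslant5/2\). Also \(W(x)\geqslant x^2/2-\Lambda(x/2)=x^2/4+T^2u(x/(2T))\), so \(\ch{U}<\infty\) for large \(T\).

Let \(X\) equal \(U\) with probability \(1/4\), and otherwise be centered normal with variance \((4-\E U^2)/3\in[1/2,4/3]\). Then \(X\) is symmetric and standardized, and \(\ch{X}<\infty\). Since \(\Lambda(t)\geqslant3t^2/4\), we have \(1/8\leqslant e^{-\Lambda(t)}\E e^{tX}\leqslant2\). Thus the difference \(\Delta(t)=v_X(t)-2T^2u(t/T)\) satisfies \(|\Delta|\leqslant5\).

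The bound \(\E e^{tX}\leqslant2e^{5t^2/4}\) is uniform in \(T\). Hence there is \(t_0\in(0,1]\), independent of \(T\), with \(t^2/2\leqslant v_X(t)\leqslant2t^2\) on \([0,t_0]\). On this interval \(0\leqslant\Delta(t)\leqslant3t^2\). Consequently
\[
-\frac5{pt_0^2}\leqslant M_X(p)-2T^{2-p}\hat u(p)\leqslant\frac5{pt_0^2}+\frac3{2-p}.
\]
As \(\hat u(p_0)<0\), we get \(M_X(p_0)<0\) for large \(T\). For \(p\in(0,2)\setminus I\) we have \(\hat u(p)\geqslant d/(p(2-p))\) with a constant \(d>0\), and \(T^{2-p}/(2-p)\geqslant\log T\). So \(pM_X(p)\geqslant2d\log T-5t_0^{-2}\), which is positive for large \(T\).
\end{proof}

\subsection{R\'enyi divergences}\label{renyi}
Let \(1<\alpha<\infty\) and \(\beta=\alpha/(\alpha-1)\). If \(Y\) has density \(f\) with respect to \(\gamma\), put \(D_\alpha(Y)=(\alpha-1)^{-1}\log\int f^\alpha\,d\gamma\).

\begin{thm}
Let the \(X_j\) be independent copies of a standardized \(X\) with \(D_\alpha(X)<\infty\). Define \(v_X\) and \(M_X\) with \(\beta t^2\) in place of \(2t^2\). If \eqref{M} fails, there is \(\delta>0\) such that \(D_\alpha(S_n)\geqslant\delta/\sum_j\sigma_j^4\) for all coefficients. If \eqref{M} holds, some periodic sequence gives \(D_\alpha(S_n)=O(1/n^2)\) as \(n\) runs through the multiples of the period.
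\end{thm}

\begin{proof}
We use three results of \cite{bcg} on a standardized \(Y\) with \(D_\alpha(Y)<\infty\) (Propositions 4.2 and 4.3 and Theorem 1.2 of the arXiv version). The function \(e^{-\beta t^2/2}\E e^{tY}\) is at most \(e^{D_\alpha(Y)/\beta}\). It tends to zero as \(|t|\to\infty\). If it is less than \(1\) for all \(t\neq0\) and \(Y\) is symmetric, then the normalized sum of \(r\) copies of \(Y\) has divergence \(O(1/r^2)\).

The first result gives \(v_{S_n}\geqslant-2D_\alpha(S_n)/\beta\). So the proof of part 1 of Theorem \ref{main} applies to \(v_X/(\beta-1)\) and yields the lower bound. By the second result, \(v_X\) satisfies \eqref{ends}. If \eqref{M} holds, we may therefore choose the period as in the proof of part 2. The normalized sum \(Y\) over one period is symmetric, and \(D_\alpha(Y)<\infty\) by the argument for \eqref{product}. By \eqref{binomial}, the third result applies to \(Y\).
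\end{proof}

\appendix
\section{Appendix: Bounds for \(c_*\)}\label{app}

\begin{proof}[Proof of the first claim of Lemma \ref{numbers}]
Let \(p=2s\) with \(0<s<1\). Since \(-\log x\geqslant1-x\),
\[
\frac12v_X(t)\geqslant1-e^{-t^2/2}-\sum_{j\geqslant2}b_{2j}\frac{t^{2j}e^{-t^2/2}}{\sqrt{(2j)!}} .
\]
Put \(I_s=\int_0^\infty(1-e^{-t^2/2})t^{-1-2s}\,dt=-2^{-s-1}\Gamma(-s)>0\). Then
\[
\int_0^\infty t^{2j-1-2s}e^{-t^2/2}\,dt=2^{j-s-1}\Gamma(j-s)=I_s\,2^js(1-s)\cdots(j-1-s).
\]
Integrating term by term and using the Cauchy inequality, we obtain
\[
\frac12M_X(2s)\geqslant I_s\left(1-\sqrt{G(s)\ch{X}}\right),
\]
where
\[
G(s)=s^2(1-s)^2g(s),\qquad g(s)=\sum_{j\geqslant2}\frac{4^j}{(2j)!}\prod_{i=2}^{j-1}(i-s)^2 .
\]
It suffices to show \(G<0.0766\), because \(0.0766\cdot13.05<1\).

The function \(g\) is decreasing and convex on \([0,1]\), term by term. The Taylor series of \(\arcsin^2x\) gives \(g(0)=\pi^2/2-2<2.94\). Gauss's formula for \({}_2F_1(-s,-s;\frac12;1)\) gives
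\[
G(s)=\frac{\sqrt\pi\,\Gamma(\frac12+2s)}{\Gamma(\frac12+s)^2}-1-2s^2 .
\]
Hence \(g(1/4)<1.58\) and \(g(1/2)=8\pi-24<1.133\).

For \(s\geqslant1/2\) we get \(G(s)<1.133/16<0.071\). For \(s\leqslant1/4\), convexity gives \(G(s)\leqslant s^2(1-s)^2(2.94-5.44s)\). This bound increases on \([0,1/4]\) and stays below \(0.056\). Finally, for \(s=1/2-d\) with \(0\leqslant d\leqslant1/4\), convexity gives \(g(s)\leqslant1.133(1+1.58d)\), so
\[
G(s)\leqslant\frac{1.133}{16}e^{1.58d-8d^2}\leqslant\frac{1.133}{16}e^{1.58^2/32}<0.0766 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the second claim of Lemma \ref{numbers}]
Let the Lebesgue density of \(X\) be
\[
\frac6{|x|}e^{-x^2/4}\quad\text{for }|x|\geqslant3.6,
\]
constant on an interval \([-\ell,\ell]\), and zero elsewhere. Let \(m_k\) be the contribution of \(|x|\geqslant3.6\) to \(\E X^k\). Then
\[
m_2=24e^{-3.24}=0.93993\ldots,\qquad m_{2j+2}=12.96^jm_2+4jm_{2j}\quad(j\geqslant1),
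\]
and \(m_0\leqslant m_2/12.96<0.08\). The variance equals \(1\) when \(\ell^2=3(1-m_2)/(1-m_0)\), and this number lies in \((0.18,0.2)\). Thus
\[
1+\ch{X}\leqslant20\sqrt{2\pi}+\frac{\sqrt{2\pi}\,e^{\ell^2/2}}{2\ell}<53.5 .
\]
By symmetry, \(M_X(1)=-2\int_0^\infty t^{-2}\log\psi_X(t)\,dt\). We split this integral at \(1\) and \(4\).

The recurrence for the moments gives
\[
\E e^{tX}\geqslant1+0.5t^2+0.664t^4+0.396t^6+0.135t^8+0.031t^{10}.
\]
The corresponding Taylor coefficients of \(e^{(t^2+t^4)/2}\) are \(1\), \(0.5\), \(0.625\), \(0.270\ldots\), \(0.190\ldots\), \(0.073\ldots\). So the polynomial minus \(e^{(t^2+t^4)/2}\) has non-negative coefficients up to degree \(6\) and non-positive ones afterwards. At \(t=1\) it equals \(2.726-e>0\), hence it is non-negative on \([0,1]\). Therefore
\[
\int_0^1\frac{\log\psi_X(t)}{t^2}\,dt\geqslant\int_0^1\frac{t^2-1}2\,dt=-\frac13 .
\]

For any \(y>0\), the inequality \(1/x\geqslant y^{-1}e^{1-x/y}\) gives
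\[
\psi_X(t)\geqslant6\int_{3.6}^\infty e^{-(x-2t)^2/4}\frac{dx}x\geqslant\frac{6\sqrt\pi}ye^{1-2t/y+1/y^2}\bigl(1+\erf(t-1.8-1/y)\bigr).
\]
With \(y=5\) we get \(\psi_X(t)\geqslant6.017e^{-0.4t}(1+\erf(t-2))\). The logarithm of this bound is concave, so on \([1,4]\) it lies above the piecewise linear function with the values in the table. The last row lists the integrals of the corresponding interpolation basis functions against \(t^{-2}\), rounded to four decimals.
\[
\begin{array}{|c|c|c|c|c|c|}
\hline
t&1&1.5&2&3&4\\
\hline
\text{value}&-0.46&0.45&0.99&1.20&0.88\\
\text{weight}&0.1891&0.2356&0.1699&0.1178&0.0377\\
\hline
\end{array}
\]
It follows that \(\int_1^4t^{-2}\log\psi_X(t)\,dt>0.36\).

For \(t\geqslant4\) take \(y=2t\). Then \(\psi_X(t)\geqslant3\sqrt\pi(1+\erf2)/t>10.5/t\), and
\[
\int_4^\infty\frac{\log\psi_X(t)}{t^2}\,dt\geqslant\frac14\left(\log\frac{10.5}4-1\right)>-0.01 .
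\]
Since \(-1/3+0.36-0.01>0\), we conclude that \(M_X(1)<0\).
\end{proof}

\end{document}
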